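\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\fn}[1]{\|#1\|_F}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{A short solution of the dissipative mapping problem\\ via the polar decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dissipative mapping from $X$ to $Y$ is a square matrix $\Delta$ with $\Delta X=Y$ and $\Delta+\Delta^*\succeq0$. The main theorem of Baghel, Gillis and Sharma (arXiv:2104.01170) decides when such mappings exist, describes all of them, and gives a formula for the one of least Frobenius norm. A $2\times2$ example shows that one constant in the description is wrong and that the minimal-norm formula is false. We give a short, self-contained proof of the corrected theorem for arbitrary real or complex $X$ and $Y$. One polar decomposition parametrizes all dissipative mappings by two matrices that range freely over linear spaces, and expanding two squares then identifies the minimizer. The generalized Schur complement criterion and the matrix convexity results used in earlier proofs are not needed.
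\end{abstract}

\section{Introduction}

Let $\F\in\{\R,\C\}$ and $X,Y\in\F^{n,m}$. This paper is about the set of dissipative mappings
\[
\mathbb S(X,Y):=\{\Delta\in\F^{n,n}:\ \Delta X=Y,\ \Delta+\Delta^*\succeq0\}.
\]
Baghel, Gillis and Sharma~\cite{BGS} ask three questions about it.
\begin{enumerate}
\item \emph{Existence}: when is $\mathbb S(X,Y)$ nonempty?
\item \emph{Characterization}: how can its elements be parametrized?
\item \emph{Minimal norm}: which element has the least Frobenius norm?
\end{enumerate}
Their main theorem, \cite[Theorem~3.2]{BGS}, addresses all three, and they apply it to stability radii of dissipative-Hamiltonian systems.

The first two questions have an older history in the literature on matrix equations, where dissipative mappings are called Re-nonnegative definite solutions; see Wu and Cain~\cite{WC}, Wang and Yang~\cite{WY}, and Gro\ss~\cite{Gro}. The proof in~\cite{BGS} partitions $\Delta$ by means of the singular value decomposition (SVD) of $X$, and applies Albert's generalized Schur complement criterion~\cite{Alb} to the Hermitian part. The resulting parameters are coupled by a null space inclusion and a matrix inequality.

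The theorem cannot be proved as printed, because two of its assertions are false (Example~\ref{ex:counter}). First, the constant $\frac18$ in~\cite[(3.4)]{BGS} must be $\frac12$. Second, the matrix
\[
\cH=YX^\dagger-(YX^\dagger)^*(I_n-XX^\dagger)
\]
is in general not of minimal norm. The argument in~\cite{BGS} sets a diagonal block to zero before optimizing an off-diagonal block, although the matrix inequality ties the two together.

The closest correct result that we know is due to Gillis and Sicilia~\cite[Theorems~3.1 and~3.4]{GS}. They describe all solutions of the real non-symmetric semidefinite Procrustes problem, and express the one of minimal norm through the minimizer of a strictly convex quartic. For consistent real data this answers the second and third questions, so the correct answers should be credited to them. Their proof also starts from the SVD and Albert's criterion. It then uses a second decomposition to remove the null space inclusion, a separate lemma to remove the slack in the matrix inequality, and a convexity argument based on trace functions and operator convexity.

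\subsection{Contributions and outline of the paper}

Our contribution is a simpler proof. We show that the dissipative mappings are exactly the matrices
\[
\cH+(2R+V)V^*+G,\qquad X^*V=0,\quad G^*=-G,\quad GX=0,
\]
where $R$ is the square root of the Hermitian part of $\cH$. The parameters $V$ and $G$ are independent and obey only linear equations. There is thus no null space inclusion and no slack to remove, and singular cases need no separate treatment. The minimal-norm problem becomes unconstrained, and one algebraic identity settles it. Apart from elementary facts, we use only the positive semidefinite square root and the polar decomposition.

Two ingredients are borrowed. The Hermitian part of $\Delta$ is already factored in the proof of the second characterization in~\cite[Theorem~4.1]{BGS}, which assumes that $X^*Y+Y^*X$ is invertible and relies on three other mapping results. Our normalization of the factor (Lemma~\ref{lem:factor}) is a special case of Baksalary's description~\cite{Bak} of the positive semidefinite solutions $M$ of an equation $CMC^*=D$; we include its short proof.

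Section~\ref{sec:prelim} contains two lemmas. Section~\ref{sec:main} proves the corrected theorem in the full generality of~\cite{BGS}, including the block form used there. Section~\ref{sec:examples} shows that both corrections are necessary, and that no formula in radicals can replace the false one.

\paragraph{Notation}
We write $M^\dagger$ for the Moore--Penrose pseudoinverse, $M_H=(M+M^*)/2$ for the Hermitian part, and $e_j$ for the standard basis vectors. The relation $M\succeq N$ means that $M-N$ is Hermitian positive semidefinite. The Frobenius norm $\fn{\cdot}$ comes from the real inner product $\langle M,N\rangle=\real\trace(M^*N)$, in which Hermitian and skew-Hermitian matrices are orthogonal. Numbered items of~\cite{BGS,GS} refer to the arXiv versions.

\section{Preliminaries}\label{sec:prelim}

In this section, $P\in\F^{n,n}$ is an orthogonal projection, $R\in\F^{n,n}$ satisfies $R=PR\succeq0$, and
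\[
\cV:=\{V\in\F^{n,n}:\ PV=0\}.
\]
The first lemma will give the characterization, and the second the minimal norm.

\begin{lemma}\label{lem:factor}
If $M\succeq0$ and $PMP=R^2$, then $M=(R+V)(R+V)^*$ for some $V\in\cV$.
\end{lemma}

\begin{proof}
Since $(PM^{1/2})(PM^{1/2})^*=R^2$, the polar decomposition gives $PM^{1/2}=RW$ with $W\in\F^{n,n}$ unitary. Take $V=M^{1/2}W^*-R$. Then $PV=R-R=0$ and $(R+V)(R+V)^*=M$.
\end{proof}

\begin{lemma}\label{lem:quartic}
Let $B\in\cV$. The function $f(V)=\fn{2VR-B}^2+\fn{VV^*}^2$ has exactly one minimizer $\hat V$ on $\cV$. It is the only solution in $\cV$ of
\begin{equation}\label{eq:cubic}
VV^*V+2VR^2=BR,
\end{equation}
and $f(\hat V)=\fn{B}^2-4\fn{\hat VR}^2-3\fn{\hat V\hat V^*}^2$.
\end{lemma}

\begin{proof}
For $V,N\in\cV$, put $E=VV^*V+2VR^2-BR\in\cV$ and $T=VN^*+NV^*+NN^*$. Then $(V+N)(V+N)^*=VV^*+T$ and $\langle VV^*,T\rangle=2\langle VV^*V,N\rangle+\fn{V^*N}^2$. Expanding the two squares in $f(V+N)$ therefore gives
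\begin{equation}\label{eq:expand}
f(V+N)-f(V)=4\langle E,N\rangle+4\fn{NR}^2+2\fn{V^*N}^2+\fn{T}^2 .
\end{equation}
A minimizer exists, because $f$ is continuous and $f(V)\ge\fn{VV^*}^2\ge\fn{V}^4/n$. At a minimizer $E=0$, since for $N=-tE$ the right-hand side of~\eqref{eq:expand} is $-4t\fn{E}^2+O(t^2)$.

Conversely, if $E=0$ and $N\ne0$, then the right-hand side is positive: either $V^*N\neq0$, or else $\trace T=\fn{N}^2\ne0$. So any solution of~\eqref{eq:cubic} in $\cV$ is a strict global minimizer, which proves both uniqueness claims. The value $f(\hat V)$ is obtained from~\eqref{eq:expand} with $V=\hat V$ and $N=-\hat V$.
\end{proof}

\section{Characterization of dissipative mappings}\label{sec:main}

We now state and prove the corrected form of~\cite[Theorem~3.2]{BGS}. For $X,Y\in\F^{n,m}$, set
\[
P=XX^\dagger,\qquad Q=I_n-P,\qquad A=YX^\dagger,\qquad B=QA,\qquad \cH=A-B^* .
\]
Note that $A=AP$ and $B=QBP$, and that $X^*V=0$ is equivalent to $PV=0$.

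\begin{theorem}\label{thm:main}
Let $X,Y\in\F^{n,m}$. The set $\mathbb S(X,Y)$ is nonempty if and only if $YX^\dagger X=Y$ and $X^*Y+Y^*X\succeq0$. In that case $\cH\in\mathbb S(X,Y)$, and the following hold with $R=(\cH_H)^{1/2}$.
\begin{enumerate}
\item {\rm Characterization:} $\mathbb S(X,Y)$ consists of the matrices
\begin{equation}\label{eq:param}
\Delta(V,G):=\cH+(2R+V)V^*+G,
\end{equation}
where $V,G\in\F^{n,n}$ satisfy $X^*V=0$, $G^*=-G$ and $GX=0$.

\item {\rm Minimal norm mapping:} The equation $VV^*V+2VR^2=BR$ has exactly one solution $\hat V\in\F^{n,n}$ with $X^*\hat V=0$. The matrix $\Delta(\hat V,0)$ is the unique element of $\mathbb S(X,Y)$ of least Frobenius norm, and
\begin{equation}\label{eq:min}
\min_{\Delta\in\mathbb S(X,Y)}\fn{\Delta}^2
=2\fn{A}^2-\trace(A^*PA)-4\fn{\hat VR}^2-3\fn{\hat V\hat V^*}^2 .
\end{equation}
The minimizer equals $\cH$ if and only if $BR=0$.

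\item {\rm Block form:} Let $U=[U_1~U_2]\in\F^{n,n}$ be unitary with $U_1U_1^*=P$, for instance the left factor in an SVD of $X$. Then $\mathbb S(X,Y)$ consists of the matrices
\begin{equation}\label{eq:block}
U\begin{bmatrix}U_1^*AU_1&U_1^*(A^*+Z)U_2\\ U_2^*AU_1&U_2^*(K+G)U_2\end{bmatrix}U^*,
\end{equation}
where $Z,K,G\in\F^{n,n}$ satisfy $G^*=-G$, $K\succeq0$, and
\begin{gather}
\nul\big(U_1^*(A+A^*)U_1\big)\subseteq\nul\big(U_2^*(2A+Z^*)U_1\big),\label{eq:null}\\
K\succeq\tfrac12\,(2A+Z^*)(PA+A^*P)^\dagger(2A+Z^*)^* .\label{eq:ineq}
\end{gather}
\end{enumerate}
\end{theorem}

In~\cite{BGS}, the last two terms of~\eqref{eq:min} are absent, the minimizer is always $\cH$, and~\eqref{eq:ineq} has $\frac18$ in place of $\frac12$. Once existence is settled, parts~1 and~2 solve the problem. Part~3 translates part~1 into the variables of~\cite{BGS}.

\begin{proof}
\emph{Existence.} If $\Delta\in\mathbb S(X,Y)$, then $YX^\dagger X=\Delta XX^\dagger X=Y$ and $(X^*Y)_H=X^*\Delta_HX\succeq0$. For the converse, $\cH=PA+(B-B^*)$ and $PA=(X^\dagger)^*X^*YX^\dagger$, so
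\begin{equation}\label{eq:H}
\cH_H=(PA)_H=(X^\dagger)^*(X^*Y)_HX^\dagger .
\end{equation}
Also $\cH X=YX^\dagger X$, since $B^*X=A^*QX=0$. Hence the two conditions imply $\cH\in\mathbb S(X,Y)$.

Assume them from now on. As $X^\dagger Q=0$, \eqref{eq:H} gives $QR^2Q=0$. Thus $R=RP=PR$, and the lemmas of Section~\ref{sec:prelim} apply.

\smallskip
\emph{Part 1.} For $V$ and $G$ as in the statement,
\[
\Delta(V,G)X=Y,\qquad \Delta(V,G)_H=R^2+RV^*+VR+VV^*=(R+V)(R+V)^*\succeq0 .
\]
Conversely, let $\Delta\in\mathbb S(X,Y)$. Then $\Delta P=A$, so $P\Delta_HP=(PA)_H=R^2$. By Lemma~\ref{lem:factor}, $\Delta_H=(R+V)(R+V)^*$ for some $V\in\cV$. The matrix $G=\Delta-\Delta(V,0)$ then satisfies $G_H=0$ and $GX=0$, as required.

\smallskip
\emph{Part 2.} Since $V=QV$ and $G=QGQ$, the three terms of
\[
\Delta=\Delta(V,G)=A+(2VR-B)^*+(VV^*+G)
\]
are $\Delta P$, $P\Delta Q$ and $Q\Delta Q$. They are mutually orthogonal, and $VV^*$ is orthogonal to $G$. Hence
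\begin{equation}\label{eq:norm}
\fn{\Delta(V,G)}^2=\fn{A}^2+f(V)+\fn{G}^2,
\end{equation}
with $f$ as in Lemma~\ref{lem:quartic}. By that lemma, the minimum is attained only at $(V,G)=(\hat V,0)$. Its value is~\eqref{eq:min}, because $\fn{B}^2=\fn{A}^2-\trace(A^*PA)$. The minimizer is $\cH=\Delta(0,0)$ exactly when $V=0$ solves~\eqref{eq:cubic}, that is, when $BR=0$.

\smallskip
\emph{Part 3.} Replace the variable $Z$ by $L=A+Z^*/2$. The matrix~\eqref{eq:block} becomes
\begin{equation}\label{eq:block2}
\cH+2(QLP)^*+Q(K+G)Q .
\end{equation}
We have $PA+A^*P=2R^2$, and hence $U_1^*(A+A^*)U_1=2(RU_1)^*(RU_1)$. So~\eqref{eq:null} says that $\nul(R)\subseteq\nul(QLP)$, and \eqref{eq:null}--\eqref{eq:ineq} read
\begin{equation}\label{eq:cond}
QLR^\dagger R=QLP,\qquad K\succeq(LR^\dagger)(LR^\dagger)^* .
\end{equation}
Given $V$ and $G$ as in part~1, take $L=VR$ and $K=VV^*$. Then~\eqref{eq:cond} holds, because $RR^\dagger R=R$ and $RR^\dagger$ is an orthogonal projection, and~\eqref{eq:block2} equals $\Delta(V,G)$. Conversely, given~\eqref{eq:cond} and $G^*=-G$, take $V=QLR^\dagger$. Then~\eqref{eq:block2} equals $\Delta(V,QGQ)+(QKQ-VV^*)$. The second summand is positive semidefinite and annihilates $X$, so the sum lies in $\mathbb S(X,Y)$.
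\end{proof}

\begin{remark}
A restricted minimality of $\cH$ does hold. Since $Q\Delta(V,G)_HQ=VV^*$, \eqref{eq:norm} shows that $\cH$ is the unique element of least norm among the dissipative mappings with $Q\Delta_HQ=0$. This is what the argument in~\cite{BGS} establishes. Moreover, $\fn{\cH}^2\le2\fn{A}^2$, so $\fn{\cH}$ is at most $\sqrt2$ times the minimal norm.
\end{remark}

For $m=1$, equation~\eqref{eq:cubic} reduces to a scalar cubic. The next result replaces the minimal-norm assertion of~\cite[Corollary~3.3]{BGS}.

\begin{corollary}\label{cor:vector}
Let $x,y\in\F^n$ with $x\neq0$ and $h:=\real(x^*y)/\|x\|^2\ge0$. Put $u=x/\|x\|$ and $b=(I_n-uu^*)y/\|x\|$. If $h=0$, the element of $\mathbb S(x,y)$ of least Frobenius norm is $\cH$. If $h>0$, it is
\[
\hat\Delta=\cH+2s\,ub^*+\frac{s^2}{h}\,bb^*,
\]
where $s$ is the real root of $\|b\|^2s^3=h^2(1-2s)$, and
\[
\fn{\hat\Delta}^2=2\frac{\|y\|^2}{\|x\|^2}-\frac{|x^*y|^2}{\|x\|^4}-s(3-2s)\|b\|^2 .
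\]
\end{corollary}

\begin{proof}
Here $R=\sqrt h\,uu^*$ and $B=bu^*$. If $h=0$, then $BR=0$. If $h>0$, then $\hat V=(s/\sqrt h)\,bu^*$ solves~\eqref{eq:cubic}, with $\fn{\hat VR}^2=s^2\|b\|^2$ and $\fn{\hat V\hat V^*}^2=s(1-2s)\|b\|^2$. Now apply part~2 of Theorem~\ref{thm:main}.
\end{proof}

For real data, \eqref{eq:cubic} corresponds after a change of variables to the vanishing of the gradient computed in~\cite[Section~3.2]{GS}. The scalar cubic appears in~\cite[Lemma~3.5]{GS}, where it is used to approximate the minimizer.

\subsection{Real dissipative mappings}

Real mappings between complex data need no further argument. For $X,Y\in\C^{n,m}$ and real $\Delta$, the equation $\Delta X=Y$ is equivalent to $\Delta[\real X~\imag X]=[\real Y~\imag Y]$. Theorem~\ref{thm:main} with $\F=\R$, applied to this pair, answers all three questions.

\section{Examples}\label{sec:examples}

The two examples below play no part in the proof. They explain why Theorem~\ref{thm:main} has to differ from the statement in~\cite{BGS}.

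\begin{example}\label{ex:counter}
Let $X=[1~0]^T$ and $Y=[1~3]^T$, so that $P=R=e_1e_1^T$ and $B=3e_2e_1^T$. Then $\hat V=e_2e_1^T$, and
\[
\cH=\begin{bmatrix}1&-3\\3&0\end{bmatrix},\qquad
\hat\Delta=\Delta(\hat V,0)=\begin{bmatrix}1&-1\\3&1\end{bmatrix},\qquad
\hat\Delta_H=\begin{bmatrix}1&1\\1&1\end{bmatrix}\succeq0 .
\]
Thus $\hat\Delta\in\mathbb S(X,Y)$, while $\fn{\hat\Delta}^2=12<19=\fn{\cH}^2$. This disproves the minimal-norm assertions of~\cite[Theorem~3.2, Corollary~3.3 and Theorem~3.4]{BGS}.

For the same data, take $U=I_2$, $Z=-2e_1(e_1+e_2)^T$, $K=e_2e_2^T$ and $G=0$. Condition~\eqref{eq:null} holds because $U_1^*(A+A^*)U_1=2$. Since $2A+Z^*=4e_2e_1^T$ and $(PA+A^*P)^\dagger=\frac12e_1e_1^T$, condition~\eqref{eq:ineq} holds with equality if $\frac12$ is replaced by $\frac18$. However, \eqref{eq:block} is the matrix $\left[\begin{smallmatrix}1&1\\3&1\end{smallmatrix}\right]$, whose Hermitian part has determinant $-3$. So the constant $\frac18$ admits mappings that are not dissipative.
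\end{example}

\begin{example}
The implicit equation~\eqref{eq:cubic} cannot be replaced by a formula in radicals. Let
\[
X=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad
Y=\begin{bmatrix}1/2&0\\0&1\\ \sqrt2&1\end{bmatrix}.
\]
Then $2R^2=\operatorname{diag}(1,2,0)$, $BR=e_3[1~1~0]$, and $\hat V=e_3v^*$ for some vector $v$. The $(3,3)$ entry of the minimizer is $\kappa=\|v\|^2$. Equation~\eqref{eq:cubic} reads $v^*(\kappa I_3+2R^2)=[1~1~0]$, so $\kappa>0$ and $\kappa=(\kappa+1)^{-2}+(\kappa+2)^{-2}$. Hence $\kappa$ is a root of
\[
q(t)=t^5+6t^4+13t^3+10t^2-2t-5 .
\]
Modulo $2$, $q$ is the irreducible polynomial $t^5+t^3+1$. Modulo $3$, its irreducible factors are $t^2-t-1$ and $t^3+t^2-1$. By Dedekind's theorem, if a monic integer polynomial is squarefree modulo a prime, then the degrees of its irreducible factors modulo that prime form the cycle type of an element of its Galois group. The group of $q$ therefore contains a $5$-cycle and an element whose cube is a transposition, so it is $S_5$. Thus $\kappa$ is not expressible by radicals over $\mathbb Q$, although all entries of $X$ and $Y$ are.
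\end{example}

\section{Conclusion}

Writing the Hermitian part of a dissipative mapping as $(R+V)(R+V)^*$ removes the semidefiniteness constraint from the problem. The characterization then follows from the polar decomposition, and the minimal-norm mapping from the identity~\eqref{eq:expand}, with no assumption on ranks.

The lower bounds for the structured stability radii in~\cite[Section~5]{BGS} were derived from the minimality of $\cH$, and so need to be re-examined. We have not done this here. Corollary~\ref{cor:vector} and its real counterpart from Theorem~\ref{thm:main} supply the minimal norms that such a revision requires.

\end{document}
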